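# Saddle-point properties of adversarially-trained linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is often described as fitting a model to a worst-case corruption of the data. That description is a max-min problem, whereas the method solves a min-max problem in which every model faces its own corruption. In regression the two values can differ. We determine how large the difference can be for linear models trained on $n$ arbitrary samples with $p$ features. We show that: (A) If the inputs have rank $k<n$, one fixed corruption forces on every linear model at least a fraction $1-k/n$ of the optimal adversarial error. Enlarging its radius by the factor $(1-k/n)^{-1/2}$ closes the gap. Both constants are optimal for every attack norm. (B) For $\ell_2$-attacks in any dimension, the rank can be replaced by the degrees of freedom of ridge regression, up to a lower-order term, and the leading term is optimal. (C) For $\ell_\infty$-attacks on bounded inputs with $p\gg n$, the additional radius needed in the worst case is of exact order $\sqrt{\log(p/n)/n}$. The factor $1-k/n$ also holds, and is optimal, for every symmetric convex regression loss.

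## 1 Introduction

Adversarial training [2] is a game in which the learner chooses a model and an attacker then perturbs the inputs. Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, let $y\in\mathbb R^n$, and let $\mathcal R_\delta$ be the set of matrices $\Delta$ whose rows satisfy $\|\Delta x_i\|\le\delta$ in a given norm. In linear regression the learner minimizes

$$R^{\rm adv}(\beta;\delta)=\max_{\Delta\in\mathcal R_\delta}\frac1n\|y-(X+\Delta)\beta\|_2^2=\frac1n\sum_{i=1}^n\big(|y_i-x_i^\top\beta|+\delta\|\beta\|_*\big)^2, \tag{1}$$

where $\|\cdot\|_*$ is the dual norm. Ribeiro, Zachariah, Bach and Schön [1] use (1) to relate the method to minimum-norm interpolation, ridge regression and Lasso.

It is tempting to picture the solution as ordinary least squares on the worst dataset the attacker can produce. That picture reverses the order of play, and the two orders have the values

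$$V^{\rm adv}(\delta)=\min_\beta R^{\rm adv}(\beta;\delta),\qquad V^{\rm fix}(\delta)=\max_{\Delta\in\mathcal R_\delta}\min_\beta\frac1n\|y-(X+\Delta)\beta\|_2^2 .$$

The second is the error that a *fixed* attack can force on all linear models at once, including models fitted after the attack. It is therefore the value of the best attack that needs no access to the model. Clearly $V^{\rm fix}\le V^{\rm adv}$. The usual minimax theorems do not give equality, because the loss is convex in the attacker's variable. The difficulty is visible in the nonconvex constraint of the next proposition.

> **Proposition 1 (Dual formulation of the fixed attack).**
> $$nV^{\rm fix}(\delta)=\max\big\{2y^\top z-\|z\|_2^2:\ \|X^\top z\|\le\delta\|z\|_1\big\}. \tag{2}$$
> Equivalently, $nV^{\rm fix}(\delta)$ is the largest value of $(y^\top z)^2$ over feasible $z$ with $\|z\|_2=1$, or zero if there is no such $z$.

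The ratio $\|X^\top z\|/\|z\|_1$ appears twice in [1]. At $z=y$ it is the radius above which the solution vanishes. At the noise vector it sets the radius in the prediction error bound.

In this paper we ask *how much the attacker loses by moving first*. We measure the loss by the radius $\delta_+$ that guarantees $V^{\rm fix}(\delta_+)\ge V^{\rm adv}(\delta)$. Our contributions are:

**A.** We characterize when a *saddle point* exists. The only obstruction comes from interpolated samples (Section 4).

**B.** We prove that $\delta_+=\delta/\sqrt{1-k/n}$ suffices when $X$ has rank $k<n$, and that this is *optimal for every norm* (Section 5).

**C.** We obtain *sharp bounds for overparametrized models*, governed by ridge degrees of freedom for $\ell_2$-attacks and by discrepancy for $\ell_\infty$-attacks (Section 6).

**D.** We extend the factor $1-k/n$ to *general regression losses* (Section 7).

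## 2 Related work

**Adversarial training in linear models.** Javanmard et al. [4] compute the asymptotic risk of the min-max solution, and Xie and Huo [5] prove fast rates for it. Stefansson et al. [6] extend the thresholds and error bounds of [1] to Wasserstein balls. In all these works the attacker moves second. *We study the same game in the opposite order.*

**Equilibria of adversarial games.** Minimax theorems are available when the attacker may randomize or split a sample into several points [7, 8, 9]. In particular, Shafiee et al. [7] obtain equilibria for general transport-based robust problems, and they propose max-min solutions as transferable attacks. These equilibria are distributions, which need not be supported on one perturbed copy of each sample. Balcan et al. [10] construct a pure equilibrium for linear classification under assumptions on the data distribution. *We consider pure strategies for regression on arbitrary finite datasets.*

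**Regression with interval data.** For $\ell_\infty$-attacks, $V^{\rm fix}$ is the largest least-squares error compatible with interval-valued inputs. Hladík and Černý [11] prove that such max-min problems are NP-hard and identify tractable cases. The argument behind Proposition 1 goes back to Oettli and Prager [3]. *We show that the convex problem (1) approximates this max-min value, and we find the exact worst-case ratio.* We know of no earlier bound on this ratio.

**Rounding and connectedness.** Bounding a duality gap through a solution with few fractional coordinates is the Shapley–Folkman method [12]. Here it gives a weaker constant (Remark 3). Our sharp bounds also use connectedness in place of concavity, an idea familiar from topological minimax theorems [13, 14]. The $\ell_\infty$ result rests on the rounding of Lovász, Spencer and Vesztergombi [15], on Spencer's theorem [16], and on a theorem about random polytopes [17].

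## 3 Background

**Notation.** Throughout, $\delta>0$ and $r(\beta)=y-X\beta$. Absolute values and scalar functions act on vectors entrywise. An entry of $s\in[-1,1]^n$ is *fractional* if $|s_i|<1$. By (1),

$$V^{\rm adv}(c\delta)\ge c^2V^{\rm adv}(\delta)\qquad(0<c\le1). \tag{3}$$

Hence a guarantee $V^{\rm fix}(\delta_+)\ge V^{\rm adv}(\delta)$ also gives $V^{\rm fix}(\delta_+)\ge(\delta/\delta_+)^2V^{\rm adv}(\delta_+)$.

**Optimality conditions.** Given $\hat\beta$, write $r=r(\hat\beta)$, $u=\delta\|\hat\beta\|_*$ and $a=|r|+u\mathbf 1$. The subdifferential of (1) shows that $\hat\beta$ is a minimizer if and only if

$$X^\top(r+u\rho)=\delta\|a\|_1w \tag{4}$$

for some $\rho\in[-1,1]^n$ with $\rho_ir_i=|r_i|$ and some $w$ with $\|w\|\le1$ and $w^\top\hat\beta=\|\hat\beta\|_*$. Substituting $y=r+X\hat\beta$ then gives

$$y^\top(r+u\rho)=\|r\|_2^2+u\|r\|_1+u\|a\|_1=\|a\|_2^2=nV^{\rm adv}(\delta). \tag{5}$$

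**Two standard facts.** The next lemmas are proved in Appendix A, together with Propositions 1 and 2.

> **Lemma 1.** Let $\Psi:\mathbb R^p\times\mathbb R\to\mathbb R$ be convex, with $\Psi(\beta,t)\ge V$ whenever $t\ge\|\beta\|_*$. Then some $w$ with $\|w\|\le1$ satisfies $\Psi(\beta,w^\top\beta)\ge V$ for all $\beta$.

> **Lemma 2.** Let $T$ be an interval and let $\Gamma$ be closed in $T\times[-1,1]^n$. If every fiber $\{s:(t,s)\in\Gamma\}$ is nonempty and connected, then $\Gamma$ is connected.

## 4 Saddle points and interpolation

We first determine when the order of play is irrelevant.

> **Proposition 2.** Let $\hat\beta$ be any minimizer of (1). Then $V^{\rm fix}(\delta)=V^{\rm adv}(\delta)$ if and only if (4) can be satisfied with $\rho\in\{-1,1\}^n$.

In particular, a saddle point exists whenever no residual of $\hat\beta$ is zero. An interpolated sample can be pushed equally well in two opposite directions. The multiplier $\rho_i$ describes a mixture of the two, which a fixed attack cannot use.

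**Remark 1 (Minimum-norm interpolators).** Let $X$ have full row rank and $y\ne0$. Assume that $\max_{\|X^\top\alpha\|\le1}y^\top\alpha$ has a unique solution $\hat\alpha$. By [1, Theorem 1], the minimum-norm interpolator minimizes (1) for $\delta\le\bar\delta=1/(n\|\hat\alpha\|_\infty)$. There (4) forces $\rho=n\delta\hat\alpha$, so no saddle point exists for $\delta<\bar\delta$. For $\delta<\min_{z\ne0}\|X^\top z\|/\|z\|_1$ we even have $V^{\rm fix}(\delta)=0<V^{\rm adv}(\delta)$.

**Remark 2 (Hardness with one feature).** Take $p=1$, positive integers $y_i=x_i$, and $\delta=T/n$ with $0<T<\sum_ix_i$. Then $\hat\beta=1$ is a minimizer, and (4) reads $\sum_i\rho_ix_i=T$. Deciding whether a saddle point exists therefore contains Subset Sum and is NP-hard.

## 5 Fixed attacks in the underparametrized regime

Although a saddle point may not exist, an approximate one always does when the rank is small compared with $n$.

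> **Theorem 1.** Let $k=\operatorname{rank}(X)<n$. For every $y$, every norm and every $\delta$,
> $$V^{\rm fix}\!\left(\frac{\delta}{\sqrt{1-k/n}}\right)\ge V^{\rm adv}(\delta),\qquad\text{and hence}\qquad \Big(1-\frac kn\Big)V^{\rm adv}(\delta)\le V^{\rm fix}(\delta)\le V^{\rm adv}(\delta).$$
> Attacks of rank at most one suffice for both lower bounds. For every norm, every $\delta$ and every $1\le k\le\min(p,n-1)$, neither the radius nor the factor $1-k/n$ can be improved.

The theorem gives a precise sense in which adversarial training is least squares on one dataset. Let $\Delta$ attain $V^{\rm fix}(\delta)$, and let $\tilde\beta$ be a least-squares solution for $(X+\Delta,y)$. By the Pythagorean identity, every minimizer $\hat\beta$ of (1) satisfies

$$\frac1n\|(X+\Delta)(\hat\beta-\tilde\beta)\|_2^2\le V^{\rm adv}(\delta)-V^{\rm fix}(\delta)\le\frac kn\,V^{\rm adv}(\delta).$$

**Remark 3 (What rounding alone gives).** For fixed $w$, the admissible $\rho$ in (4) form a polytope whose vertices have at most $k$ fractional entries. At a vertex, $z=r+u\rho$ satisfies $\|z\|_1\ge(1-k/n)\|a\|_1$ and $\|z\|_2\le\|a\|_2$. By (2) and (5), the radius $\delta/(1-k/n)$ suffices. This is constructive, but yields only the factor $(1-k/n)^2$.

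**Remark 4 (Square-root Lasso).** If instead each column of $\Delta$ has $\ell_2$-norm at most $\delta$, the min-max problem is square-root Lasso [18]. By duality, its unsquared value is $\max\{y^\top z:\|z\|_2\le1,\ \|X^\top z\|_\infty\le\delta\}$. When $k<n$, a maximizer can be moved along $\ker X^\top$ until $\|z\|_2=1$. The admissible attack $\Delta=-zz^\top X$ then forces this value on every model. So the gap is a feature of adversarial training that square-root Lasso does not share in this regime.

The main step in the proof is the next lemma. We state it for a general loss so that we can reuse it in Section 7.

> **Lemma 3.** Let $L:\mathbb R\to\mathbb R$ be even, strictly convex and continuously differentiable, with $L(0)=0$. Let $k=\operatorname{rank}(X)<n$, $w\in\mathbb R^p$ and $\gamma>0$, and define
> $$f_s(\beta)=\sum_iL\big(r_i(\beta)+\gamma s_iw^\top\beta\big).$$
> There are $s\in[-1,1]^n$ and $\beta_0$ such that, with $\tau=\gamma w^\top\beta_0$,
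> $$\min_\beta f_s(\beta)\ge\sum_iL\big(|r_i(\beta_0)|+|\tau|\big)-kL(\tau).$$

Here $f_s$ is the total loss under the attack $\Delta=-\gamma sw^\top$, which lies in $\mathcal R_\gamma$ when $\|w\|\le1$.

*Proof.* Let $W=\{Xv:w^\top v=0\}$. If $W$ is the whole range of $X$, take $s=0$ and a minimizer $\beta_0$ of $f_0$ with $w^\top\beta_0=0$. Otherwise $k\ge1$, $w\ne0$ and $\dim W=k-1$. Fix $b$ with $\gamma w^\top b=1$.

*Step 1: candidate attacks.* For $\tau\in\mathbb R$, the models with $\gamma w^\top\beta=\tau$ have residuals filling the affine space $y-\tau Xb+W$. Let $r^\tau$ minimize $\sum_iL(|r_i|+|\tau|)$ over this space. The objective is strictly convex in $r$ and coercive uniformly in $\tau$. Hence $r^\tau$ is unique and continuous in $\tau$.

Let $\Gamma$ consist of the pairs $(\tau,s)\in\mathbb R\times[-1,1]^n$ such that

1. $\tau s_ir_i^\tau=|\tau r_i^\tau|$ for all $i$;
2. the vector $g=L'(r^\tau+\tau s)$ is orthogonal to $W$;
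3. $s$ has at most $k$ fractional entries.

All three conditions are closed.

*Step 2: $\Gamma$ is connected.* By Lemma 2 it suffices to consider the fibers. At $\tau=0$, conditions 1 and 2 hold for every $s$. The fiber is then the union of the $k$-dimensional faces of the cube, which is connected because $k\ge1$.

Let $\tau\ne0$. Condition 1 defines a face of the cube. The map $s\mapsto g$ sends this face homeomorphically onto a box $B$, and it sends faces to faces. The box $B$ is exactly the subdifferential of $r\mapsto\sum_iL(|r_i|+|\tau|)$ at $r^\tau$. By optimality of $r^\tau$, the polytope $P=B\cap W^\perp$ is nonempty.

Condition 3 selects a union of faces of $P$. A point of $P$ that violates it has at least $k+1$ free coordinates subject to $k-1$ equations. It can be moved within $P$ in all directions of a plane, so it lies on no vertex or edge. The selected faces therefore include all vertices and edges of $P$. The edge graph of a polytope is connected and meets every nonempty face, so the fiber is nonempty and connected.

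*Step 3: choosing the attack.* For $(\tau,s)\in\Gamma$, choose $\beta_0$ with $\gamma w^\top\beta_0=\tau$ and $r(\beta_0)=r^\tau$. By condition 1, $|r_i^\tau+\tau s_i|=|r_i^\tau|+|\tau|$ unless $r_i^\tau=0$ and $s_i$ is fractional. Condition 3 then gives

$$f_s(\beta_0)\ge\sum_iL(|r^\tau_i|+|\tau|)-kL(\tau)\ge(n-k)L(\tau). \tag{6}$$

By condition 2, the gradient of $f_s$ at $\beta_0$ is parallel to $w$. Differentiating along $b$, we find

$$\nabla f_s(\beta_0)=\phi(\tau,s)\,\gamma w,\qquad \phi(\tau,s)=g^\top(s-Xb).$$

Convexity gives $\sum_iL(y_i)=f_s(0)\ge f_s(\beta_0)-\tau\phi$. By (6), $\tau\phi>0$ for all large $|\tau|$. Thus the continuous function $\phi$ takes both signs on the connected set $\Gamma$, and it vanishes somewhere. At such a point $\beta_0$ minimizes $f_s$, and (6) is the claim. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $\Psi(\beta,t)=\sum_i(|r_i(\beta)|+\delta|t|)^2$ with $V=nV^{\rm adv}(\delta)$. Use the resulting $w$ in Lemma 3, with $L(z)=z^2$ and $\gamma=\delta/\sqrt{1-k/n}$. Write $r=r(\beta_0)$. Since $|\tau|\ge\delta|w^\top\beta_0|$ and $(n-k)\tau^2=n\delta^2(w^\top\beta_0)^2$,

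$$nV^{\rm fix}(\gamma)\ge\|r\|_2^2+2|\tau|\|r\|_1+(n-k)\tau^2\ge\Psi(\beta_0,w^\top\beta_0)\ge nV^{\rm adv}(\delta).$$

Applying this at the radius $\delta\sqrt{1-k/n}$ and using (3) gives the factor $1-k/n$. Appendix B proves optimality. ∎

## 6 Fixed attacks in the overparametrized regime

When $X$ has rank $n$, Remark 1 rules out a positive factor valid at all radii. We now give bounds that compare $\delta$ with the size of the inputs.

### 6.1 Relation to ridge regression for $\ell_2$-attacks

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X^\top X/n$. Ridge regression with parameter $\delta^2$ has hat matrix and degrees of freedom

$$H=X(X^\top X+n\delta^2I)^{-1}X^\top,\qquad d=\operatorname{tr}H=\sum_j\frac{\lambda_j}{\lambda_j+\delta^2}.$$

> **Theorem 2.** Consider $\ell_2$-attacks.
>
> (a) If $m=d+20\sqrt d+1<n$, then for every $y$,
> $$V^{\rm fix}\!\left(\frac{\delta}{\sqrt{1-m/n}}\right)\ge V^{\rm adv}(\delta).$$
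>
> (b) Fix $\delta$ and any $\lambda_2\ge\dots\ge\lambda_n\ge0$, with $n\geq 2$. Let $d_\infty$ be the limit of $d$ as $\lambda_1\to\infty$, and let $\gamma<\delta/\sqrt{1-d_\infty/n}$. For all large $\lambda_1$, some dataset with $p=n$ and these eigenvalues has $V^{\rm fix}(\gamma)<V^{\rm adv}(\delta)$.

The leading term $d$ is therefore exact, whatever the shape of the spectrum below its top eigenvalue. If $\|x_i\|_2\le M$ for all $i$, then $d\le M^2/\delta^2$. So the ratio of the two values tends to one as $n\to\infty$ whenever $\delta\sqrt n/M\to\infty$, for any number of features.

The proof replaces the edge graph used in Lemma 3 by a random path in the cube. The next lemma is proved in Appendix C.1.

> **Lemma 4.** Let $0\preceq H\preceq I$ have trace $d$, and let $\rho\in[-1,1]^n$. Draw $s,s'\in\{-1,1\}^n$ independently, each with independent entries and mean $\rho$. Join them along edges of the cube by changing coordinates in the order $1,\dots,n$. With probability at least $13/25$, every point $\sigma$ of this path satisfies
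> $$n-\|\sigma\|_2^2+(\sigma-\rho)^\top H(\sigma-\rho)\le d+20\sqrt d+1.$$

*Proof of Theorem 2(a).* Put $\gamma=\delta/\sqrt{1-m/n}$ and $V=nV^{\rm adv}(\delta)$. Suppose that $nV^{\rm fix}(\gamma)<V$. For $t\ge0$ and $s\in[-1,1]^n$, define

$$F(t,s)=\min_{\|\beta\|_2\le t}\|r(\beta)+\gamma ts\|_2^2 .$$

This function is continuous, and it is convex in $t$.

*Step 1: a partition.* Fix $s$. Let $z$ be $y$ minus its projection onto the closure of the convex cone $\{X\beta-\gamma ts:\|\beta\|_2\le t\}$. Since $z$ lies in the polar cone, $\|X^\top z\|_2\le\gamma s^\top z\le\gamma\|z\|_1$. Also $y^\top z=\|z\|_2^2=\inf_tF(t,s)$. Proposition 1 gives

$$\inf_{t\ge0}F(t,s)\le nV^{\rm fix}(\gamma)<V. \tag{7}$$

Consider the closed sets

$$\Omega_-=\{(t,s):F(\cdot,s)\ge V\text{ on }[0,t]\},\qquad \Omega_+=\{(t,s):F(\cdot,s)\ge V\text{ on }[t,\infty)\}.$$

They are disjoint by (7). By convexity in $t$, their union is $\{F\ge V\}$.

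*Step 2: a lower bound on $F$.* For $t>0$ put $\tau=\gamma t$ and

$$G_t(\rho,\beta)=\|r(\beta)\|_2^2+2\tau\rho^\top r(\beta)+n\delta^2\|\beta\|_2^2,\qquad \rho\in[-1,1]^n,\quad\|\beta\|_2\le t.$$

Let $P_t$ be the set of maximizers of $\min_\beta G_t(\rho,\beta)$. This function is concave in $\rho$ and continuous in $(t,\rho)$. By Lemma 2, the set $\Gamma=\{(t,\rho):t>0,\ \rho\in P_t\}$ is connected.

Since $G_t$ is concave-convex, each $\rho\in P_t$ belongs to a saddle point $(\rho,\beta_t)$. There $\rho^\top r(\beta_t)=\|r(\beta_t)\|_1$. Because $\tau\ge\delta\|\beta_t\|_2$, we have $G_t(\rho,\beta_t)\ge nR^{\rm adv}(\beta_t;\delta)\ge V$. For $\beta=\beta_t+v$ in the ball, first-order optimality gives

$$G_t(\rho,\beta)\ge V+\|Xv\|_2^2+n\delta^2\|v\|_2^2 .$$

Let $\sigma\in[-1,1]^n$ agree with $\rho$ wherever $|\rho_i|=1$, and put $\xi=\sigma-\rho$. Then $\xi^\top r(\beta_t)=0$, so

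$$\|r(\beta)+\tau\sigma\|_2^2=G_t(\rho,\beta)-2\tau\xi^\top Xv+\tau^2\|\sigma\|_2^2-n\delta^2\|\beta\|_2^2 .$$

We have $n\delta^2\|\beta\|_2^2\le(n-m)\tau^2$. Minimizing the remaining quadratic over all $v$ yields

$$F(t,\sigma)\ge V+\tau^2\big(m-n+\|\sigma\|_2^2-\xi^\top H\xi\big). \tag{8}$$

*Step 3: a contradiction.* For $(t,\rho)\in\Gamma$, draw $s$ as in Lemma 4, and let $\pi_\pm(t,\rho)$ be the probability that $(t,s)\in\Omega_\pm$. Both functions are upper semicontinuous, and $\pi_++\pi_-\le1$.

By Lemma 4 and (8), with probability at least $13/25$ we have $F(t,\cdot)\ge V$ on the whole path from $s$ to $s'$. The path is connected, so $(t,s)$ and $(t,s')$ then lie in the same set $\Omega_\pm$. Consequently

$$\max(\pi_+,\pi_-)\ge\pi_+^2+\pi_-^2\ge\tfrac{13}{25}>\tfrac12 .$$

Thus $\Gamma$ is the disjoint union of its closed subsets $\{\pi_+\ge13/25\}$ and $\{\pi_-\ge13/25\}$.

Both subsets are nonempty. Indeed, $F(0,s)=\|y\|_2^2\ge V$, so by (7) every vertex $s$ has some $t_s>0$ with $F(t_s,s)<V$. Then $\pi_+=0$ for $t\le\min_st_s$, and $\pi_-=0$ for $t\ge\max_st_s$. This contradicts the connectedness of $\Gamma$. ∎

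Part (b) is proved in Appendix C.2.

### 6.2 Relation to discrepancy for $\ell_\infty$-attacks

The hereditary discrepancy of the inputs in the attack norm is

$$D=\max_{S\subseteq\{1,\dots,n\}}\ \min_{\chi\in\{-1,1\}^S}\Big\|\sum_{i\in S}\chi_ix_i\Big\|.$$

> **Proposition 3.** For every dataset and every norm, $V^{\rm fix}(\delta+2D/n)\ge V^{\rm adv}(\delta)$.

For $\ell_\infty$-attacks on bounded inputs, this bound has the correct worst-case order.

> **Theorem 3.** Consider $\ell_\infty$-attacks with $p\ge n$, and put $\eta=\sqrt{\log(2p/n)/n}$. There are universal constants $c,C>0$ such that:
>
> (a) If $|X_{ij}|\le M$ for all $i,j$, then $V^{\rm fix}(\delta+CM\eta)\ge V^{\rm adv}(\delta)$ for all $y$ and $\delta$.
>
> (b) If $Cn\le p\le2^n$, there is one dataset with $|X_{ij}|\le M$ on which $V^{\rm fix}(cM\eta)=0$ and $V^{\rm fix}(\delta+cM\eta)<V^{\rm adv}(\delta)$ for all $0<\delta\le cM$.

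Both results are proved in Appendix C.3.

**Remark 5 (The radius used for sparse prediction).** The prediction bound in [1] uses $\delta\propto M\sqrt{(\log p)/n}$. When $p\ge n^{1+\epsilon}$ for a fixed $\epsilon>0$, this has the order of $M\eta$. By Theorem 3 and (3), it is also the scale at which the order of play stops mattering. Well above it, the ratio of the two values is close to one on every dataset. Below it, a fixed attack can be unable to force any error.

## 7 Results for general loss functions

We now replace the squared error by another loss in both values, and we take the infimum over $\beta$.

> **Theorem 4.** Let the loss be $L(y-x^\top\beta)$, where $L:\mathbb R\to\mathbb R$ is even and convex, with $L(0)=0$. If $k=\operatorname{rank}(X)<n$, then for every norm,
> $$\Big(1-\frac kn\Big)V_L^{\rm adv}(\delta)\le V_L^{\rm fix}(\delta)\le V_L^{\rm adv}(\delta).$$
> The factor is optimal for every such $L$ that is not identically zero.

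This covers the absolute, Huber and $\epsilon$-insensitive losses for **regression**. The proof is in Appendix D.

For **classification** there is no gap, in agreement with [10]. Let $y_i\in\{-1,1\}$, and let the loss be $\ell(y\,x^\top\beta)$ with $\ell\ge0$ convex and non-increasing. Apply Lemma 1 to $\Psi(\beta,t)=\frac1n\sum_i\ell(y_ix_i^\top\beta-\delta t)$. The fixed attack $\Delta x_i=-\delta y_iw$ then forces the min-max value on every model. Here the label determines which way each sample should be pushed, whereas in regression this depends on the model.

## 8 Conclusion

We have determined how much an attacker can lose by corrupting the data before a linear model is fitted. In the worst case, the squared radius must be multiplied by $n/(n-k)$, which is the usual degrees-of-freedom correction of least squares. For $\ell_2$-attacks, the same formula holds to leading order with the degrees of freedom of ridge regression. For $\ell_\infty$-attacks in high dimension, the cost is additive and has the order of Spencer's discrepancy bound divided by $n$.

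We do not know whether the term $20\sqrt d$ in Theorem 2 can be replaced by a constant, and we have not determined the constants in Theorem 3. The proofs of Theorems 1 and 2 show that the attacks exist but give no running time for finding them.

# Appendix

## A Dual formulation and saddle points

*Proof of Proposition 1.* For any matrix $A$,

$$\min_\beta\|y-A\beta\|_2^2=\max_{A^\top z=0}\big(2y^\top z-\|z\|_2^2\big).$$

As $\Delta$ ranges over $\mathcal R_\delta$, the vector $\Delta^\top z=\sum_iz_i\Delta x_i$ fills the ball of radius $\delta\|z\|_1$. So $(X+\Delta)^\top z=0$ is achievable exactly when $\|X^\top z\|\le\delta\|z\|_1$. This proves (2). Optimizing over scalar multiples of $z$ gives the second form. ∎

*Proof of Lemma 1.* If the open convex set $\{\Psi<V\}$ is empty, take $w=0$. Otherwise separate it from the cone $\{t\ge\|\beta\|_*\}$. We obtain a nonzero linear form $ct-w^\top\beta$ that is nonnegative on the cone and negative on $\{\Psi<V\}$. The first property gives $\|w\|\le c$, so $c>0$ and we may take $c=1$. The second shows that $\Psi\ge V$ on the hyperplane $t=w^\top\beta$. ∎

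*Proof of Lemma 2.* Suppose that $\Gamma$ is split into two disjoint nonempty closed sets. Each fiber lies in one of them, so their projections partition $T$. The projections are closed because the cube is compact. This contradicts the connectedness of $T$. ∎

*Proof of Proposition 2.* The case $y=0$ is trivial, so assume $y\ne0$, which implies $a\ne0$. If (4) holds with a sign vector $\rho$, then $z=r+u\rho$ has $|z|=a$. It is feasible in (2), and by (5) its value is $\|a\|_2^2$.

Conversely, every feasible $z$ satisfies $r^\top z\le|r|^\top|z|$ and $\hat\beta^\top X^\top z\le u\|z\|_1$. Therefore

$$2y^\top z-\|z\|_2^2\le2a^\top|z|-\|z\|_2^2=\|a\|_2^2-\big\||z|-a\big\|_2^2 .$$

If the value $\|a\|_2^2$ is attained, then $|z|=a$ and both preceding inequalities are equalities. Hence (4) holds with $\rho=\operatorname{sign}(z)$, where $\operatorname{sign}(0)=1$, and $w=X^\top z/(\delta\|a\|_1)$. ∎

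## B Fixed attacks in the underparametrized regime

We prove the optimality claims of Theorems 1 and 4 together. Let $L$ be as in Theorem 4 and not identically zero, so that $L$ is coercive.

Let $X$ have rows $\Lambda e_1,\dots,\Lambda e_k,0,\dots,0$. Let $\beta^*$ have the smallest dual norm among vectors whose first $k$ entries all equal a constant $h$. Choose $h$ so that $L(\delta\|\beta^*\|_*)>0$. Put $y=X\beta^*$ and let $\Lambda\to\infty$.

The adversarial objective is $\frac1n\sum_iL(|r_i(\beta)|+\delta\|\beta\|_*)$, and its value at $\beta^*$ is $L(\delta\|\beta^*\|_*)$. The residuals of a minimizer are therefore bounded, so its first $k$ entries tend to $h$. Its norm is then at least $\|\beta^*\|_*-o(1)$, and

$$V_L^{\rm adv}(\delta)\to L(\delta\|\beta^*\|_*).$$

Now fix a radius $\gamma$ and any $\Delta\in\mathcal R_\gamma$. The leading $k\times k$ block of $X+\Delta$ is $\Lambda I+O(1)$. The learner can thus fit the first $k$ corrupted samples exactly by changing $\beta^*$ by $O(1/\Lambda)$, uniformly in $\Delta$. Each remaining residual has absolute value at most $\gamma\|\beta^*\|_*+o(1)$. Hence

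$$\limsup V_L^{\rm fix}(\gamma)\le(1-k/n)\,L(\gamma\|\beta^*\|_*).$$

Taking $\gamma=\delta$ shows that the factor is optimal. Taking $L(z)=z^2$ shows that no radius $\gamma<\delta/\sqrt{1-k/n}$ suffices. ∎

## C Fixed attacks in the overparametrized regime

### C.1 Proof of Lemma 4

A point of the path has at most one fractional entry, so $n-\|\sigma\|_2^2\le1$. Since $Q(\xi)=\xi^\top H\xi$ is convex, it remains to bound it at the vertices of the path. We may assume $d>0$.

Put $\xi=s-\rho$, $\xi'=s'-\rho$ and $\nu_i=1-\rho_i^2$. The subscripts $\le j$ and $>j$ mean that all other coordinates are set to zero. The $j$-th vertex of the path is $\rho+\xi'_{\le j}+\xi_{>j}$, and

$$Q(\xi'_{\le j}+\xi_{>j})=\sum_iH_{ii}\nu_i+M_j^{(1)}+M_j^{(2)}+M_j^{(3)}+M_j^{(4)},$$

where

$$M_j^{(1)}=Q(\xi'_{\le j})-\sum_{i\le j}H_{ii}\nu_i,\qquad M_j^{(2)}=Q(\xi_{>j})-\sum_{i>j}H_{ii}\nu_i,$$

$$M_j^{(3)}=2(\xi'_{\le j})^\top H\xi,\qquad M_j^{(4)}=-2(\xi'_{\le j})^\top H\xi_{\le j}.$$

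Each process is a centered martingale in its own filtration. The second runs backward in $j$, and for the third, all of $\xi$ is revealed at the start.

We have $\xi_i^2-\nu_i=-2\rho_i\xi_i$, which has variance $4\rho_i^2(1-\rho_i^2)\le1$. The variables $\xi_i$ and $\xi_i\xi_l$, for $i<l$, are pairwise uncorrelated. Since $\sum_{i,l}H_{il}^2\le d$, it follows that

$$\operatorname{Var}Q(\xi)\le\sum_iH_{ii}^2+2\sum_{i\ne l}H_{il}^2\le2d,\qquad \operatorname{Var}\big(2\xi'^\top H\xi\big)\le4d .$$

The terminal variances of the four martingales therefore sum to at most $12d$. By the Doob–Kolmogorov maximal inequality, the probability that any of them ever exceeds $5\sqrt d$ is at most $12/25$. Since $\sum_iH_{ii}\nu_i\le d$, the lemma follows. ∎

### C.2 Proof of Theorem 2(b)

Take $X=\operatorname{diag}(\sqrt{n\lambda_j})$ and $y=Xe_1$, and let $\lambda_1\to\infty$. The model $e_1$ has adversarial error $\delta^2$, so every minimizer satisfies $\lambda_1(1-\beta_1)^2\le\delta^2$. Hence $V^{\rm adv}(\delta)\to\delta^2$.

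Put

$$\theta=1-\frac{d_\infty}n=\frac1n\sum_{j\ge2}\frac{\delta^2}{\lambda_j+\delta^2},$$

so that $\theta\gamma^2<\delta^2$. Let $z$ be a unit vector that is feasible in (2) at radius $\gamma$, and put $E=\sum_{j\ge2}\lambda_jz_j^2$. Since $(y^\top z)^2=n\lambda_1z_1^2$, feasibility reads

$$(y^\top z)^2+nE\le\gamma^2\|z\|_1^2 .$$

In particular, $z_1\to0$ uniformly over such $z$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{j\ge2}|z_j|\Big)^2\le\Big(\sum_{j\ge2}\frac1{\lambda_j+\delta^2}\Big)(E+\delta^2)=\frac{n\theta}{\delta^2}(E+\delta^2).$$

Combining the two displays and using $\theta\gamma^2<\delta^2$ gives $(y^\top z)^2\le n\theta\gamma^2+o(1)$. By Proposition 1, $\limsup V^{\rm fix}(\gamma)\le\theta\gamma^2<\delta^2$. ∎

### C.3 Proofs of Proposition 3 and Theorem 3

*Proof of Proposition 3.* We first show that every $\rho\in[-1,1]^n$ can be rounded to some $s\in\{-1,1\}^n$, keeping its non-fractional entries, so that

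$$\|X^\top(s-\rho)\|\le2D\qquad\text{and}\qquad y^\top(s-\rho)\ge0. \tag{9}$$

This is the rounding of [15] with an extra choice of sign. Suppose that $\rho\in2^{-J}\mathbb Z^n$. For $j=J,\dots,0$, let $S$ be the set of coordinates where the current value of $1+\rho_i$ is an odd multiple of $2^{-j}$. Choose signs $\chi$ on $S$, extended by zero, with $\|X^\top\chi\|\le D$. Replacing $\chi$ by $-\chi$ if necessary, assume $y^\top\chi\ge0$, and add $2^{-j}\chi$ to the current vector.

The vector stays in the cube, its entries equal to $\pm1$ never move, and it ends at a vertex satisfying (9). For general $\rho$, approximate by dyadic vectors that keep its non-fractional entries, and pass to a subsequence on which $s$ is constant.

Apply this to the $\rho$ in (4), and set $z=r+us$. Then $|z|=a$. Since $\|a\|_1\ge nu$,

$$\|X^\top z\|\le\delta\|a\|_1+2uD\le(\delta+2D/n)\|z\|_1 .$$

By (5) and (9), $y^\top z\ge\|a\|_2^2$. So $z$ has value at least $\|a\|_2^2=nV^{\rm adv}(\delta)$ in (2). ∎

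*Proof of Theorem 3.* We use two published results, in which all constants are universal.

- **Spencer [16].** If $q\ge n$ and $B\in[-1,1]^{n\times q}$, then some $\chi\in\{-1,1\}^n$ satisfies $\|B^\top\chi\|_\infty\le K\sqrt{n\log(2q/n)}$.
- **Litvak et al. [17, Theorem 4.2].** If $K'n\le q\le2^n$, there is $B\in\{-1,1\}^{n\times q}$ such that the convex hull of its columns and their negatives contains $c'\sqrt{\log(q/n)/n}\,[-1,1]^n$. Equivalently, $\|B^\top z\|_\infty\ge c'\sqrt{\log(q/n)/n}\,\|z\|_1$ for all $z$.

For (a), apply the first result to $X/M$ with the rows outside $S$ set to zero. This gives $D\le KMn\eta$, and Proposition 3 applies.

For (b), scaling $X$ and the radii together changes neither value, so we take $M=2$. Let $q=\lfloor p/2\rfloor$. For $C$ large enough, the two results provide $B\in\{-1,1\}^{n\times q}$, $y\in\{-1,1\}^n$ and universal $c_1,C_1>0$ such that

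$$\|B^\top z\|_\infty\ge c_1\eta\|z\|_1\ \text{ for all }z,\qquad \|B^\top y\|_\infty\le C_1n\eta .$$

Let $X$ have the columns $y+b_j$ and $y-b_j$, where $b_j$ are the columns of $B$. Add a zero column if $p$ is odd. Then $\|X^\top z\|_\infty=|y^\top z|+\|B^\top z\|_\infty$. Since $\|z\|_1\le\sqrt n\|z\|_2$, Proposition 1 gives

$$\sqrt{V^{\rm fix}(\gamma)}\le(\gamma-c_1\eta)_+\qquad\text{for every }\gamma. \tag{10}$$

On the other hand, $\frac1n\|r(\beta)\|_1\ge\frac1ny^\top r(\beta)\ge1-(1+C_1\eta)\|\beta\|_1$. For $\delta\le1$, it follows that every $\beta$ satisfies

$$\sqrt{R^{\rm adv}(\beta;\delta)}\ge\big(1-(1+C_1\eta)\|\beta\|_1\big)_++\delta\|\beta\|_1\ge\frac{\delta}{1+C_1\eta}.$$

The right side is positive, and it is at least $\delta-c_1\eta/2$ when $\delta\le c_1/(2C_1)$. Comparing with (10) gives $V^{\rm fix}(\delta+c_1\eta/4)<V^{\rm adv}(\delta)$. Finally, (10) gives $V^{\rm fix}(c_1\eta)=0$. ∎

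## D Results for general loss functions

*Proof of Theorem 4.* Suppose first that $L$ is strictly convex and continuously differentiable. Apply Lemma 1 to $\Psi(\beta,t)=\sum_iL(|r_i(\beta)|+\delta|t|)$ with $V=nV_L^{\rm adv}(\delta)$. Then apply Lemma 3 with $\gamma=\delta$. Each term of $\Psi(\beta_0,w^\top\beta_0)$ is at least $L(\tau)$, so

$$nV_L^{\rm fix}(\delta)\ge\Psi(\beta_0,w^\top\beta_0)-kL(\tau)\ge\Big(1-\frac kn\Big)\Psi(\beta_0,w^\top\beta_0)\ge(n-k)V_L^{\rm adv}(\delta).$$

For general $L$, let $\kappa_j$ be a smooth even probability density supported in $[-1/j,1/j]$, and set

$$L_j(z)=(L*\kappa_j)(z)-\epsilon_j+z^2/j,\qquad \epsilon_j=(L*\kappa_j)(0).$$

Each $L_j$ satisfies the assumptions of Lemma 3. Moreover, $\epsilon_j\to0$, $L_j\to L$ locally uniformly, and $L_j\ge L-\epsilon_j$ by Jensen's inequality.

By the first part, some $\Delta_j\in\mathcal R_\delta$ forces an average $L_j$-loss of at least $(1-k/n)(V_L^{\rm adv}(\delta)-\epsilon_j)$ on every $\beta$. Pass to a subsequence with $\Delta_j\to\Delta$, and take the limit for each fixed $\beta$. The attack $\Delta$ forces an average $L$-loss of at least $(1-k/n)V_L^{\rm adv}(\delta)$. Optimality was proved in Appendix B. ∎
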